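# Are Tournament Solutions Harder to Learn than Condorcet Winners?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When pairwise preferences contain cycles, a dueling bandit algorithm can be evaluated against a tournament solution such as the top cycle, the uncovered set or the Banks set. Ramamohan, Rajkumar and Agarwal (2016) proved $O(K^2\log T)$ regret for these targets and asked whether the quadratic dependence on the number of arms is necessary. We show that it is not. If all margins are at least $\gamma$, the minimax number of regretful rounds for each target is $\Theta(K\gamma^{-2}\log(1+T\gamma^2/K))$, the same as under a total order. For the top cycle we also prove a finite-time bound that depends only on the margins between winners and non-winners, and that reduces to the optimal Condorcet bound when there is one winner. Finally, we determine the exact asymptotic regret of every instance for every tournament solution. We show that a quadratic term does arise, as the additive cost of finding the easiest certificate. The approach follows an idea of Guan and Xu from multi-objective bandits: certify one winner and leave the rest of the solution set unknown.

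## 1 Introduction

In a dueling bandit problem, a learner repeatedly selects two of $K$ arms and observes a noisy comparison [3]. Most of the theory assumes a Condorcet winner, an arm that beats all others. Under this assumption the optimal regret is linear in $K$ [4]. Aggregated preferences can be cyclic, however, and then no such arm need exist. Ramamohan, Rajkumar and Agarwal [2] therefore measured regret against the top cycle, the uncovered set and the Banks set, which are never empty. Their bounds have order $K^2\log T$ in the worst case. They left open whether there is a matching lower bound or a better algorithm.

There is a reason to expect a lower bound. Membership in these sets depends on the whole tournament, and computing any of them takes $\Omega(K^2)$ comparisons even without noise [8].

Recent work of Guan and Xu [1] points the other way. In multi-objective bandits, they observe that Pareto regret stops growing once one Pareto-optimal arm has been certified. The learner can ignore the rest of the front and pay only for the easiest certificate. This is relevant because the uncovered set is a Pareto set, with one objective per opponent. We are led to ask:

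> *Can one certificate bring the regret for general tournament solutions down to the Condorcet rate, and which margins then determine its size?*

We show that **in the minimax sense, none of the three solutions is harder than a Condorcet winner**. One algorithm serves all three. It grows a transitive chain in random order, tolerating occasional wrong rejections, and it matches our lower bound up to a constant at every horizon (Theorem 5).

We then refine the dependence on the margins. For the top cycle, a second algorithm removes the Condorcet assumption from the gap-wise bound of Saha and Gaillard [4] (Theorem 6). A third pays $\log T$ only at the margin of the easiest certificate (Theorem 7). It has an additive search cost of order $K^2$, up to a logarithm, which we prove unavoidable (Proposition 4). Asymptotically, the optimal regret is exactly the price of the cheapest fractional certificate (Theorem 8). Appendix A.1 reviews related work.

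## 2 Problem Formulation

An instance is a matrix $P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$ and $P_{ij}\ne 1/2$ for $i\ne j$. We assume $K,T\ge2$. In round $t\le T$ the learner selects $(I_t,J_t)$, possibly with $I_t=J_t$. It observes a fresh *score* in $\{-1,1\}$ with mean $G_{I_tJ_t}$, where $G_{ij}:=2P_{ij}-1$.

The *margin* of a pair is $|G_{ij}|$. We write $i\to j$, and say that $i$ beats $j$, if $G_{ij}>0$. These edges form a tournament. We extend $G$ bilinearly to weight vectors, so that $G(q,q)=0$ for every $q$. Implied constants are absolute, except in the proof of Theorem 8.

### 2.1 Tournament Solutions and Regret

**Tournament solutions.** A tournament solution $S$ assigns a nonempty set of winners to every tournament. We use three standard ones [21].

- The *top cycle* $\mathrm{TC}$ is the smallest nonempty set whose members beat every arm outside it. Its members are the arms from which all arms are reachable.
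- The *uncovered set* $\mathrm{UC}$ consists of the arms from which all arms are reachable in at most two steps.
- The *Banks set* $\mathrm{BA}$ consists of the top arms of inclusion-maximal transitive subtournaments.

We have $\mathrm{BA}\subseteq\mathrm{UC}\subseteq\mathrm{TC}$. If $a$ is a Condorcet winner, all three equal $\{a\}$.

**Regret.** We count the rounds that involve a non-winner:
$$R_T^S:=\sum_{t=1}^T\mathbf 1\{I_t\notin S\text{ or }J_t\notin S\}.$$
An upper bound on $R_T^S$ applies to every loss in $[0,1]$ that vanishes on $S\times S$, including those of [2].

For asymptotic results we also allow an *admissible loss*. This is a known symmetric function $r_P(i,j)\in[0,1]$ that is continuous on the set of instances and vanishes exactly when $i,j\in S$. We write $R_T^r:=\sum_t r_P(I_t,J_t)$.

### 2.2 Certificates and Gaps

Give arm $i$ the vector $(\mathbf 1\{i=k\text{ or }i\to k\})_{k\in[K]}$. The Pareto set of these vectors is $\mathrm{UC}$. The certificate used in [1] is a unique maximizer of one coordinate, but here such a maximizer exists only if there is a Condorcet winner. We need certificates that always exist.

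A *chain* is a sequence $v_1,\dots,v_r$ in which every arm beats all earlier ones. It is *dominating* if no arm beats all its members.

**Proposition 1 (Certificates).** The root of a spanning out-tree belongs to $\mathrm{TC}$. If the tree has depth at most two, its root belongs to $\mathrm{UC}$. The last arm of a dominating chain belongs to $\mathrm{BA}$.

Our bounds use three kinds of gap.

- The *uniform gap* $\gamma_S$ is the smallest margin between distinct arms that are not both in $S$.
- The *boundary gap* of $j\notin\mathrm{TC}$ is $\Delta_j:=\min_{i\in\mathrm{TC}}G_{ij}$. Put $\Delta_j:=0$ on $\mathrm{TC}$, $\Delta_*:=\min_{j\notin\mathrm{TC}}\Delta_j$ and $\Delta(A):=\sum_{j\in A}\Delta_j$.
- The *certificate gap* $g^\dagger_{\mathrm{TC}}$ is the maximum, over spanning out-trees, of the smallest margin in the tree. The gap $g^\dagger_{\mathrm{UC}}$ is defined in the same way using trees of depth at most two.

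If every arm is a winner, the regret is zero. We exclude this case when using the first two gaps.

**Definition 1 (Fractional certificate).** A fractional certificate for $a\in S$ assigns weights $x_e\in[0,1]$ to the edges so that $\sum_{e\in F}x_e\ge1$ whenever reversing the edge set $F$ removes $a$ from $S$. For an admissible loss, let
$$c(P):=\min_{a\in S}\ \min_{x}\ \sum_e x_e\,\frac{r_P(e)}{\mathrm{kl}(P_e,1/2)},$$
where $x$ ranges over the fractional certificates for $a$ and $\mathrm{kl}$ is the Bernoulli divergence.

## 3 Methodology: Certifying a Single Winner

To *commit* to $a$ is to play $(a,a)$ in all remaining rounds. Each procedure is cut off at round $T$.

The subroutine $\mathrm{Test}(i,j,\alpha)$ duels $i$ against $j$ until, after some number $n$ of duels, the total score has absolute value at least $\sqrt{2n\log(2n^2/\alpha)}$. It returns the arm that is ahead. If all margins are known to be at least $\gamma$, it uses the fixed threshold $\lceil\gamma^{-1}\log(1/\alpha)\rceil$ instead.

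**Algorithm 1 (Random-order chain).** The input is $\delta\le1/10$. Start with an empty list and process the arms in uniformly random order. When the list is $v_1,\dots,v_r$, process arm $x$ as follows.

1. For each level $\ell=1,\dots,r+3\lceil\log_2K\rceil$ and each $k\le\min\{\ell,r\}$, run $\mathrm{Test}(x,v_k,\delta4^{-\ell})$.
2. Reject $x$ as soon as it loses a test. If it loses none, accept it as $v_{r+1}$.

After all arms are processed, commit to the last accepted arm.

Algorithm 1 may spend a long time separating two nearly tied non-winners. For the top cycle, the next algorithm avoids this. It maintains an active set that meets $\mathrm{TC}$ and deletes arms that lose to a mixture of active arms. A no-regret learner chooses the mixture and is rewarded for beating arms that are not yet ready for deletion.

**Algorithm 2 (Mixture race).** Let $L=\lceil12\log T\rceil$ and $A=[K]$. Commit if only one arm remains. In phase $k=0,1,\dots$, set
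$$n=4^kL,\qquad\theta=2^kL,\qquad w(z)=\min\{1,\max\{0,2-z/\theta\}\}.$$

1. *Pivot.* Draw $v$ uniformly from $A$ and duel it $n$ times against each other $j\in A$. Delete $j$ if the total score of $v$ against $j$ is at least $\theta$. Call the remaining set $B$, and let $m=|B|$.
2. *Race.* Set $D_j=0$ for $j\in B$, start Exp3 on $B$ with horizon $mn$, and draw $\sigma$ uniformly from $\{1,\dots,mn\}$. In each step $t<\sigma$:
   - independently draw $I,I'$ from the Exp3 distribution $q_t$ and $J$ uniformly from $B$;
   - duel $(I,I')$ and $(I,J)$, obtaining scores $Y$ and $X$;
   - give Exp3 the reward $Y+w(D_J)X$ for arm $I$, and then add $X$ to $D_J$.
3. Set $A=\{j\in B:D_j<\theta\}$, keeping an arbitrary arm if this set is empty.

The third algorithm looks for the easiest tree at constant confidence. It spends $\log T$ only on the tree it finds.

**Algorithm 3 (Survey and certify).** For $\varepsilon=1/2,1/4,\dots$:

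1. Duel every pair $\lceil2\varepsilon^{-2}\log(16K^2)\rceil$ times. Keep the directed edges with average score at least $3\varepsilon$.
2. If these edges contain a spanning out-tree, of depth at most two when $S=\mathrm{UC}$, duel each edge of one such tree $\lceil2\varepsilon^{-2}\log(16KT^2)\rceil$ more times. Commit to its root if all the new averages are at least $\varepsilon$.

**Remark 2 (Comparison with existing algorithms).** The analysis in [2] allows a logarithmic number of duels for each pair of arms. Our procedures test only $O(K)$ pairs or mixtures at high confidence, in expectation for Algorithm 1 and per phase for the others. They may discard most winners, since one surviving winner is enough.

## 4 Theoretical Analyses

All proofs are in Appendix A.3.

### 4.1 Lower Bound Analysis

The first bound uses only total orders, so it applies to all three solutions.

**Proposition 3 (Minimax lower bound).** Let $0<\gamma\le1/2$ and $S\in\{\mathrm{TC},\mathrm{UC},\mathrm{BA}\}$. For every algorithm there is a transitive instance, with all margins equal to $\gamma$, on which
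$$\mathbb E R_T^S\ge\frac{K}{32\gamma^2}\log\Big(1+\frac{2T\gamma^2}{K}\Big).$$

The second bound shows that an easy certificate can be expensive to find.

**Proposition 4 (Search cost).** Let $S\in\{\mathrm{TC},\mathrm{UC}\}$, $K\ge44$, $0<g\le1/2$ and $T\ge K/g^2$. Suppose an algorithm has $\mathbb ER_T^S\le T/10$ whenever all margins are at least $g/\sqrt K$. Then it has $\mathbb ER_T^S=\Omega(K^2/g^2)$ on some instance with $g_S^\dagger\ge g$.

Taking $g=1/2$ and $T=K^4$ rules out any guarantee of the form $K^{2-\beta}\,\mathrm{polylog}(T)/(g_S^\dagger)^2$ with $\beta>0$ that holds on all instances.

### 4.2 Upper Bound Analysis

**Theorem 5 (Optimal dependence on $K$).** The following hold simultaneously for $S=\mathrm{TC},\mathrm{UC},\mathrm{BA}$.

(a) With $\delta=1/(10T)$ and no knowledge of the instance, Algorithm 1 satisfies
$$\mathbb ER_T^S=O\big(K\log T/\gamma_S^2\big).$$

(b) If all margins are at least a known $\gamma$, then Algorithm 1 with $\delta=\min\{1/10,K/(T\gamma^2)\}$ satisfies
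$$\mathbb ER_T^S=O\Big(\frac K{\gamma^2}\log\Big(1+\frac{T\gamma^2}K\Big)\Big).$$

Together with Proposition 3, this settles the question of [2].

**Theorem 6 (Gap-wise bound for the top cycle).** Algorithm 2 satisfies
$$\mathbb E\sum_{t=1}^T(\Delta_{I_t}+\Delta_{J_t})=O\bigg(\Big(\sum_{j\notin\mathrm{TC}}\frac1{\Delta_j}+\frac{|\mathrm{TC}|}{\Delta_*}\Big)\log T\bigg).$$
In particular, $\mathbb ER_T^{\mathrm{TC}}=O(K\log T/\Delta_*^2)$.

No margin between two winners, or between two non-winners, enters this bound. If a Condorcet winner exists, the bound is $O(\sum_{j\notin\mathrm{TC}}\log T/\Delta_j)$, the rate of [4].

**Theorem 7 (Easiest certificate).** For $S\in\{\mathrm{TC},\mathrm{UC}\}$, Algorithm 3 satisfies
$$\mathbb ER_T^S=O\Big(\frac{K\log T+K^2\log K}{(g_S^\dagger)^2}\Big).$$

**Theorem 8 (Exact asymptotic regret).** Fix any tournament solution and any admissible loss. If an algorithm has $\mathbb ER_T^r=o(T^\alpha)$ on every instance for every $\alpha>0$, then
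$$\liminf_{T\to\infty}\frac{\mathbb ER_T^r}{\log T}\ge c(P).$$
One algorithm, given $T$, attains $\limsup_T\mathbb ER_T^r/\log T\le c(P)$ on every instance. For $S=\mathrm{TC}$, $c(P)$ is the minimum weight of a spanning out-tree under the edge weights $r_P(e)/\mathrm{kl}(P_e,1/2)$.

For example, charge an arm $j\notin\mathrm{TC}$ the amount $\rho_j=\max_{i\in\mathrm{TC}}(P_{ij}-1/2)$, and charge a pair the average of its two arms. Attaching each non-winner to the winner that beats it most strongly gives $c(P)\le\sum_{j\notin\mathrm{TC}}1/(4\rho_j)$. As in [1], it is the largest available gap that enters the bound.

**Remark 9 (Comparison with earlier bounds).** Theorem 5(a) improves the worst-case bounds of [2] by a factor of $K$ and has no quadratic additive term. Restarting with horizons $2^{2^k}$ makes Theorems 5(a) and 6 anytime, like those bounds, at the cost of a constant factor.

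Copeland winners are uncovered, so Copeland algorithms also apply to $\mathrm{UC}$ and $\mathrm{TC}$. Their worst-case guarantees [5, 6] grow with $KL_C\log T$, where $L_C$ is the number of arms that beat a Copeland winner. Since $L_C$ can be of order $K$, these guarantees remain quadratic.

**Proof Intuition.** The two main finite-time bounds rest on the following facts.

▶ In a random order, each accepted arm beats about half of the arms still able to extend the chain.

▶ A wrong rejection matters only if that arm beats the final chain. These probabilities sum to $O(\delta)$, so no union bound over the $K$ arms is needed.

▶ A mixture of active arms cannot beat every active member of $\mathrm{TC}$, so deletion is safe.

▶ The learner in the race can collect only $O(\theta)$ reward per opponent. Its no-regret property then forces the surviving arms to have small total gap.

The second fact also gives an identification result with no $\log K$ factor.

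**Corollary 10 (Finding a Banks winner).** Suppose all margins are at least a known $\gamma$, and let $\delta\le1/2$. A Banks winner can be found with probability at least $1-\delta$ using $O(K\gamma^{-2}\log(1/\delta))$ duels in expectation.

We do not know whether the term $|\mathrm{TC}|/\Delta_*$ in Theorem 6 or the factor $\log K$ in Theorem 7 is necessary. We make no claim of computational efficiency for Theorem 8 under a general solution.

## A Technical Appendices

Appendix A.1 discusses earlier work, A.2 states the supporting lemmas, and A.3 contains the proofs.

### A.1 Related Work

**Dueling bandits.** The problem and the closest earlier bounds are due to [2]. Under the Condorcet assumption, [7] gives the asymptotic constant and [4] gives the optimal gap-wise rate. The recent papers [14, 15], on identify-then-exploit strategies and on sample complexity, also assume a Condorcet winner. For Copeland winners, [6] expresses the optimal constant as a minimum over winners of a linear program. Theorem 8 extends this to every solution, using the change of measure of [18]. A similar choice among correct answers appears in pure exploration [17].

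**Tournaments without noise.** Building a Banks winner greedily is due to Hudry [11]. Random pivoting is known to find an uncovered arm with $O(K)$ noiseless queries [9, 10]. Algorithm 1 builds on these ideas. Its new parts are the schedule of tests and the analysis of wrong rejections. Corollary 10 extends the rate for noisy maximum finding [12] from total orders to arbitrary tournaments.

**Algorithmic ideas.** Stopping at the first certificate comes from [1], and separating search from verification goes back to [13]. Comparison against a mixture appears in [22]. No-regret self-play appears in [16, 4], and [4] uses a self-bounding analysis. Algorithm 2 adds a capped reward and a deletion rule that remains valid when the winners form cycles.

### A.2 Additional Theoretical Results

**Lemma 11 (Pairwise test).** Let $\alpha\le1/10$. On a pair with margin $g$, $\mathrm{Test}$ errs with probability at most $\alpha$ and has expected length $O(g^{-2}\log(e/(\alpha g)))$. With a known $\gamma\le g$, the fixed-threshold version has the same error bound and expected length $O(\gamma^{-2}\log(1/\alpha))$.

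Give a level-$\ell$ test in Algorithm 1 *weight* $\ell$. The next lemma controls both the error and the total weight.

**Lemma 12 (Noisy chain).** Algorithm 1 returns a Banks winner with probability at least $1-37\delta$. The expected total weight of its tests is $O(K)$.

The last two lemmas concern phase $k$ of Algorithm 2, with $T\ge K$. Let $D_j(t)$ be the value of $D_j$ before step $t$. The pivot step *fails* if one of its total scores differs from its mean by at least $\theta$. The race *fails* if, for some $j\in B$,
$$D_j(\sigma)-\frac1m\sum_{t<\sigma}G(q_t,j)\ge\theta.$$

**Lemma 13 (One winner survives).** Conditionally on the past, a phase contains a failure with probability at most $3T^{-2}$. If the active set meets $\mathrm{TC}$ before a pivot step or a race that does not fail, it still meets $\mathrm{TC}$ after the resulting deletions.

**Lemma 14 (Cost and progress of a race).** Suppose $B$ meets $\mathrm{TC}$. The expected sum of $\Delta_{I_t}+\Delta_{J_t}$ over the duels of the race is at most $18m\theta+n\Delta(B)$. Moreover,
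$$\mathbb E\,\Delta(\{j\in B:D_j(\sigma)<\theta\})\le6m2^{-k}.$$

Besides the Hoeffding, Chernoff and Pinsker inequalities, we use the following standard results.

- *Exp3* [19, Theorem 3.1]. With $m$ arms, horizon $\tau$ and adaptively chosen losses in $[0,1]$, the expected regret against any fixed arm is at most $\sqrt{2\tau m\log m}$.
- *Freedman.* A martingale starting at zero, with increments at most $b$ and total conditional variance at most $v$, reaches $\theta$ with probability at most $\exp(-\theta^2/(2v+2b\theta/3))$.
- *Bretagnolle–Huber.* For every event $E$, $\mathbb P(E^c)+\mathbb Q(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.
- *Edmonds* [20]. For edge weights $w_e\ge0$, the minimum weight of a spanning out-tree rooted at $a$ equals the minimum of $\sum_ew_ex_e$ over $x\ge0$ that put mass at least one on the edges entering each nonempty set not containing $a$.

### A.3 Proofs

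#### A.3.1 Proof of Proposition 1

The first two claims restate the definitions. For the third, extend the chain to a maximal transitive subtournament. Its top arm is either $v_r$ or an arm that beats the whole chain. The latter does not exist. ∎

#### A.3.2 Proof of Lemma 11

By Hoeffding's inequality, the score crosses the wrong threshold at time $n$ with probability at most $\alpha/(2n^2)$. These probabilities sum to at most $\alpha$. Once $n$ exceeds a suitable constant times $g^{-2}\log(e/(\alpha g))$, the threshold is at most $ng/2$. The test then runs past $n$ with probability at most $e^{-ng^2/8}$, which gives the expected length.

With a fixed threshold $h$, the gambler's ruin formula bounds the error by $((1-g)/(1+g))^h\le e^{-2gh}\le\alpha$. Wald's identity bounds the expected length by $h/g$. ∎

#### A.3.3 Proof of Lemma 12

Call an arm *eligible* if it beats every arm in the current list. An eligible arm is rejected with probability at most $\delta\sum_\ell\ell4^{-\ell}\le\delta$. An ineligible arm is accepted with probability at most $\delta K^{-6}$, because the last level includes a test against an arm that beats it.

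Define the *ideal run* by rejecting each ineligible arm even if it passes its tests. The actual and ideal runs differ with probability at most $\delta K^{-5}$, and every run has weight $O(K^4)$. It therefore suffices to bound the error of the ideal run by $36\delta$ and its expected weight by $O(K)$.

**Shrinking of the eligible set.** In the ideal run the list is a chain $C$. Let $U$ be the set of unprocessed eligible arms, and call the processing of one of them a *step*. A step draws $v$ uniformly from $U$ and accepts it with a probability $a_v\ge1-\delta$ that depends only on $C$ and $v$. Acceptance replaces $(C,U)$ by $(Cv,U_v)$, where $U_v=\{u\in U:u\to v\}$. Rejection replaces $U$ by $U\setminus v$.

If $|U|=n$, the average of $|U_v|$ is $(n-1)/2$. By Markov's inequality, a step reduces $|U|$ below $3n/4$ with probability at least $0.9/3$. Hence, for each $k\ge0$,
$$\mathbb E\,\#\big\{\text{steps with }(4/3)^k\le|U|<(4/3)^{k+1}\big\}\le10/3.\tag{1}$$

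**Error.** For an eligible $x\notin U$, let $s(C,U,x)$ be the probability that $x$ beats every arm accepted from state $(C,U)$ onward. We claim that
$$\Phi(C,U):=\sum_{x\in U}s(C,U\setminus x,x)\le\sqrt{2n},\qquad n=|U|.$$
For $n\le2$ this follows from $\Phi\le n$. For $n\ge3$, condition on the first step and exchange the two sums:
$$\Phi(C,U)=\frac1{n-1}\sum_{v\in U}\Big[a_v\Phi(Cv,U_v)+(1-a_v)\Phi(C,U\setminus v)\Big].$$
Induction and Jensen's inequality give
$$\Phi(C,U)\le\frac{n(1+\sqrt2\,\delta)}{\sqrt{n-1}}\le\sqrt{3/2}\,\big(1+\sqrt2/10\big)\sqrt n\le\sqrt{2n}.$$

If the final chain is not dominating, some arm beats all of it. That arm was eligible when processed and was rejected. A step with $|U|=n$ rejects such an arm with probability at most $\delta\Phi(C,U)/n\le\delta\sqrt{2/n}$. By (1), the total probability is at most
$$\frac{10\sqrt2}3\,\delta\sum_{k\ge0}(3/4)^{k/2}\le36\delta.$$
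Otherwise the output is a Banks winner by Proposition 1.

**Weight.** Let $n_r$ be the size of $U$ just after the $r$th acceptance, or zero if there is none, and let $n_0=K$. Given that a step accepts, each $v\in U$ has probability at most $1/(0.9|U|)$ of being the accepted arm. Thus $\mathbb En_r\le\frac59\mathbb En_{r-1}$.

Let $f(x)$ be the length of the longest prefix of the chain that $x$ beats when it is processed. At most $n_r$ arms have $f(x)\ge r$, so $\mathbb E\sum_x(f(x)+1)^3=O(K)$.

Level $\ell$ has total weight at most $\ell^2$. An ineligible $x$ passes a level $\ell>f(x)$ with probability at most $4^{-\ell}$, so its expected weight is $O((f(x)+1)^3)$. An eligible $x$ has weight $O(f(x)^3+\log^3K)$, and by (1) the expected number of eligible arms processed is $O(\log K)$. The total is $O(K+\log^4K)=O(K)$. ∎

#### A.3.4 Proofs of Theorem 5 and Corollary 10

Tests between two members of $S$ cause no regret. By Lemma 11, any other level-$\ell$ test has conditional expected length $O(\ell\gamma_S^{-2}\log(e/(\delta\gamma_S)))$. Since $\mathrm{BA}\subseteq S$, Lemma 12 gives
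$$\mathbb ER_T^S\le O\big(K\gamma_S^{-2}\log(e/(\delta\gamma_S))\big)+37\delta T.$$
This proves (a) when $\gamma_S\ge1/T$. Otherwise $R_T^S\le T$ suffices.

With a known $\gamma$, the expected number of duels before commitment is $O(K\gamma^{-2}\log(1/\delta))$. Replacing $\delta$ by $\delta/37$ proves the corollary. Adding $37\delta T$ proves (b) when $T\gamma^2\ge10K$. In the remaining case, $T=O(K\gamma^{-2}\log(1+T\gamma^2/K))$. ∎

#### A.3.5 Proof of Lemma 13

We have $\theta^2/n=L$ and $\theta\le n$. By Hoeffding's inequality, the pivot step fails with probability at most $2Ke^{-L/2}$.

Given $\sigma$, the deviation of $D_j$ is a martingale with increments at most $2$. Its conditional variance is at most $1/m$ per step, and hence at most $n$ in total. By Freedman's inequality, the race fails with probability at most $Ke^{-L/4}$. The two probabilities sum to at most $3KT^{-3}\le3T^{-2}$.

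If the pivot step does not fail, every deleted arm is beaten by $v$. If one of them is in $\mathrm{TC}$, so is $v$, and $v$ is retained.

Suppose the race does not fail but all of $B\cap\mathrm{TC}$ is deleted. Write $\sum_{t<\sigma}q_t=q^{\rm in}+q^{\rm out}$, with the two parts supported inside and outside $\mathrm{TC}$. Each $j\in B\cap\mathrm{TC}$ satisfies $G(q^{\rm in}+q^{\rm out},j)>0$ and $G(q^{\rm out},j)\le0$. Hence $G(q^{\rm in},j)>0$ for all such $j$. It follows that $q^{\rm in}\ne0$ and $G(q^{\rm in},q^{\rm in})>0$, which is impossible. ∎

#### A.3.6 Proof of Lemma 14

For the analysis, continue the race for all $mn$ steps, so that it is independent of $\sigma$.

**The learner gains little.** Let $\varphi(z)=\int_0^zw$, so that $\varphi\le3\theta/2$. Since $w$ is $(1/\theta)$-Lipschitz,
$$w(z)X\le\varphi(z+X)-\varphi(z)+\frac1{2\theta}\qquad\text{for }X=\pm1.$$
This telescopes for each opponent. The terms $w(D_J)X$ therefore sum to at most $3m\theta/2+mn/(2\theta)\le2m\theta$. Each $Y$ has conditional mean $G(q_t,q_t)=0$. The learner's expected total reward is thus at most $2m\theta$.

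Rewards lie in $[-2,2]$, and Exp3 is run on the losses $(2-\text{reward})/4$. Its expected regret in rewards is at most $4m\sqrt{2n\log m}\le4m\theta$. Every fixed mixture therefore has expected total reward at most $6m\theta$.

**A comparator gains the gaps.** By the minimax theorem, there is a distribution $p$ on $B\cap\mathrm{TC}$ with $G(p,j)\ge0$ for all $j\in B\cap\mathrm{TC}$. By the definition of the boundary gaps, $G(p,j)\ge\Delta_j$ for every $j\in B$. The conditional mean reward of $p$ in step $t$ is
$$G(p,q_t)+\frac1m\sum_{j\in B}w(D_j(t))\,G(p,j)\ \ge\ \sum_jq_t(j)\Delta_j+\frac1m\Delta(\{j:D_j(t)<\theta\}).$$
Both terms on the right are nonnegative, so each has expected sum at most $6m\theta$.

A step costs $2\Delta_I+\Delta_{I'}+\Delta_J$, with conditional mean $3\sum_jq_t(j)\Delta_j+\Delta(B)/m$. This proves the first claim. Averaging the second term over the $mn$ values of $\sigma$ gives the bound $6m\theta/n=6m2^{-k}$. ∎

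#### A.3.7 Proof of Theorem 6

If $T<K$, the trivial bound $2T$ suffices, so assume $T\ge K$. At most $T$ phases begin. By Lemma 13, the rounds following a first failure contribute at most $2T\cdot T\cdot3T^{-2}=6$ in expectation.

Let the algorithm run indefinitely. Let $A_k$ be the active set at the start of phase $k$ if no failure has occurred, and let $A_k=\emptyset$ otherwise. A nonempty $A_k$ meets $\mathrm{TC}$. Define
$$o_k=|A_k\setminus\mathrm{TC}|,\qquad x_k=\mathbb E\Delta(A_k),\qquad y_k=\mathbb E\big[|A_k|\mathbf 1\{o_k>0\}\big].$$
The pivot step has conditional expected cost at most $2n\Delta(A_k)$, and a phase with $o_k=0$ costs nothing. By Lemma 14, the total expected cost is at most
$$6+L\sum_{k\ge0}\big(3\cdot4^kx_k+18\cdot2^ky_k\big).\tag{2}$$

Put $H=\sum_{j\notin\mathrm{TC}}1/\Delta_j$, and let $b_k$ count the non-winners with $\Delta_j\le384\cdot2^{-k}$. Then
$$\sum_k2^kb_k\le768H,\qquad o_k\le b_k+2^k\Delta(A_k)/384.\tag{3}$$
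Condition on a nonempty $A_k$.

**Case 1: $o_k\le|A_k|/8$.** The pivot lies in $\mathrm{TC}$ with probability at least $7/8$. In that event, unless there is a failure, it deletes every $j$ with $\Delta_j\ge2^{1-k}$, because its mean total score against $j$ is at least $2\theta$. Thus
$$\mathbb E[\Delta(A_{k+1})\mid A_k]\le\Delta(A_k)/8+2^{1-k}b_k.$$

**Case 2: $o_k>|A_k|/8$.** Now $m<8o_k$. Lemma 14 and (3) give
$$\mathbb E[\Delta(A_{k+1})\mid A_k]\le48\cdot2^{-k}o_k\le\Delta(A_k)/8+48\cdot2^{-k}b_k.$$

**Summation.** Together the cases give $4^{k+1}x_{k+1}\le\frac12\,4^kx_k+192\cdot2^kb_k$. Since $x_0\le H$, (3) implies
$$\sum_k4^kx_k=O(H),\qquad\sum_k2^k\,\mathbb Eo_k=O(H).$$

Let $k_0$ be the first index with $2^{1-k_0}\le\Delta_*$. For $k\le k_0$ we use $y_k\le|\mathrm{TC}|+\mathbb Eo_k$. For $k\ge k_0$, Case 1 gives $o_{k+1}=0$ with probability at least $7/8$, and Case 2 gives $|A_{k+1}|\le8o_k$. Hence $y_{k+1}\le y_k/8+8\,\mathbb Eo_k$ for these $k$. It follows that
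$$\sum_k2^ky_k=O(2^{k_0}|\mathrm{TC}|+H)=O(|\mathrm{TC}|/\Delta_*+H).$$
Substituting into (2) proves the first claim. The second follows because every round counted by $R_T^{\mathrm{TC}}$ costs at least $\Delta_*$. ∎

#### A.3.8 Proof of Theorem 7

By Hoeffding's inequality, a tree containing a false edge passes with probability at most $T^{-2}$. At most $T$ phases begin, so by Proposition 1 wrong commitments contribute at most $1$ to the expected regret.

Suppose $4\varepsilon\le g_S^\dagger$. With probability at least $15/16$, every survey average is within $\varepsilon$ of its mean. A suitable tree is then kept, and every kept edge has mean at least $2\varepsilon$. The chosen tree passes with conditional probability at least $15/16$. Each such phase therefore commits with probability at least $7/8$.

A phase has length $O(\varepsilon^{-2}(K\log T+K^2\log K))$. This bound grows by a factor of $4$ per phase. Once $4\varepsilon\le g_S^\dagger$, the probability of continuing falls by a factor of at least $8$ per phase. Summing the geometric series proves the theorem. ∎

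#### A.3.9 Proof of Theorem 8

In this proof the instance is fixed and $T\to\infty$. Let $N_e$ count the duels on edge $e$.

**Lower bound.** Fix $\eta\in(0,1/4)$ and put $d_e^\eta=\mathrm{kl}(P_e,1/2-\eta)$. Take an arm $a$ and an edge set $F$, possibly empty, such that $a$ is not a winner after $F$ is reversed. Obtain $P'$ by setting $P'_e=1/2-\eta$ on $F$.

Let $E_a$ be the event that $a$ is a most frequently played arm. On $E_a$ it appears in at least $T/K$ rounds. The hypothesis on the algorithm therefore gives $\mathbb P'(E_a)=o(T^{\eta-1})$.

Let $E$ be the event that $E_a$ holds and $\sum_{e\in F}N_ed_e^\eta\le(1-2\eta)\log T$. On $E$, each $N_e$ with $e\in F$ is $O(\log T)$. By Kolmogorov's maximal inequality, the log-likelihood ratio of $P$ to $P'$ is at most $(1-\eta)\log T$ on $E$, apart from a set of probability $o(1)$. Hence
$$\mathbb P(E)\le T^{1-\eta}\,\mathbb P'(E_a)+o(1)=o(1).$$

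There are finitely many pairs $(a,F)$. With probability $1-o(1)$, a most frequently played arm is therefore a winner, and
$$x_e=\min\Big\{1,\frac{N_ed_e^\eta}{(1-2\eta)\log T}\Big\}$$
is a fractional certificate for it. On this event $R_T^r\ge(1-2\eta)\log T\sum_ex_er_P(e)/d_e^\eta$. Letting $\eta\to0$ proves the lower bound.

**Upper bound.** Let $\eta=(\log T)^{-1/8}$ and $n=\lceil\sqrt{\log T}\rceil$. As a *fallback*, run $\mathrm{Test}$ on every pair with $\alpha=1/(K^2T)$ and commit to a winner of the resulting tournament. This has expected regret $O(\log T)$.

The algorithm first duels every pair $n$ times to obtain an estimate $\hat P$. It falls back if some off-diagonal entry is within $2\eta$ of $1/2$. Otherwise it computes a pair $(a,x)$ attaining $c(\hat P)$. It then duels each edge $e$ of the estimated tournament
$$n_e=n+\Big\lceil\frac{x_e\log T}{\mathrm{kl}(\hat P_e-\eta,1/2)}\Big\rceil$$
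more times. It commits to $a$ if every new winning frequency is at least $\hat P_e-\eta$, and falls back otherwise.

If $a$ is not a true winner, the set $F$ of wrongly oriented edges satisfies $\sum_{e\in F}x_e\ge1$. By independence and the Chernoff bound, the algorithm commits to $a$ with probability at most
$$\exp\Big(-\sum_{e\in F}n_e\,\mathrm{kl}(\hat P_e-\eta,1/2)\Big)\le1/T.$$

Some entry of $\hat P$ is wrong by more than $\eta/2$ with probability at most $K^2e^{-(\log T)^{1/4}/2}$. Pinsker's inequality gives $n_e=O(\eta^{-2}\log T)$, so the duels made on this event contribute $o(1)$.

On the complementary event, the estimated tournament is correct for large $T$. By continuity, the verification then costs at most $(c(P)+o(1))\log T$. It fails with probability $o(1)$, since $n_e\ge n$. The survey and the fallback thus add $o(\log T)$.

**The top cycle.** The indicator of a spanning out-tree is a fractional certificate for its root. Conversely, reversing all edges that enter a nonempty set not containing $a$ removes $a$ from $\mathrm{TC}$. Every fractional certificate for $a$ therefore satisfies the constraints in Edmonds' theorem, and the two minima coincide. ∎

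#### A.3.10 Proof of Proposition 3

Consider the total order in which $i\to j$ for all $i<j$, together with the $K-1$ orders obtained by moving one arm $j\ge2$ to the top. All margins are $\gamma$. Let $M$ be the largest expected regret on these instances.

In the first instance, some $j\ge2$ appears in at most $2M/(K-1)\le4M/K$ rounds in expectation. Reversing an edge of margin $\gamma$ has divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ per duel. The divergence from the first instance to the one with $j$ on top is thus at most $z:=16\gamma^2M/K$.

Apply the Bretagnolle–Huber inequality to the event that $(1,1)$ is played at least $T/2$ times. This gives $2M\ge(T/4)e^{-z}$, that is, $ze^z\ge2T\gamma^2/K$. Since $e^{2z}-1\ge ze^z$, we obtain $z\ge\frac12\log(1+2T\gamma^2/K)$. ∎

#### A.3.11 Proof of Proposition 4

Split the arms into $\{a\}$, $U$ and $W$, with $|W|=\lfloor(K-1)/2\rfloor$. Both $U$ and $W$ have at least $K/3$ members. Fix a total order with $a$ first, then $U$, then $W$, and let $\varepsilon=g/\sqrt K$.

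For $\pi:W\to U$, define $P^\pi$ by giving margin $g$ to the edges $(a,u)$ for $u\in U$ and $(\pi(j),j)$ for $j\in W$. All other margins are $\varepsilon$. The edges of margin $g$ form a spanning out-tree of depth two, so $g_S^\dagger\ge g$. Draw $\pi$ uniformly, and put $M=\lfloor K/(176g^2)\rfloor\ge1$.

Fix $j\in W$ and the values of $\pi$ away from $j$. Let $Q$ agree with $P^\pi$, except that $j$ beats every arm with margin $\varepsilon$. Then $Q$ does not depend on $\pi(j)$, and $j$ is its Condorcet winner. Let $N_j$ count the rounds involving $j$. Since $M\le T/2$, the hypothesis and Markov's inequality give $\mathbb Q(N_j\ge M)\ge4/5$.

Stop the interaction after the $M$th round involving $j$, or at round $T$. A duel between $j$ and $\pi(j)$ has divergence at most $(g+\varepsilon)^2/(1-g^2)\le6g^2$ from $Q$ to $P^\pi$. Any other duel involving $j$ has divergence at most $4\varepsilon^2$. Averaged over $\pi(j)$, the divergence of the stopped interaction is at most
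$$M\big(4\varepsilon^2+6g^2/|U|\big)\le22Mg^2/K\le1/8.$$

By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. The average of $\mathbb P^\pi(N_j\ge M)$ is therefore at least $1/2$. Each round involves at most two members of $W$, and none of them is a winner. The expected regret, averaged over $\pi$, is at least $|W|M/4=\Omega(K^2/g^2)$, so some $\pi$ attains this bound. ∎
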